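# A Sharp Threshold for the Alternating Step Method on Random Network Flow Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Eckstein observed that his alternating step method is slow on network problems with linear costs and fast on those with quadratic costs, and asked for an explanation. This paper gives one for a random model. The network is an Erdős–Rényi graph with $m$ nodes and mean degree $d$ between $\log^4m$ and $m^{o(1)}$. It has unit capacities, uniformly distributed linear costs, and small, smoothly distributed supplies. A random fraction $p$ of the arcs also receive curvature $q\le 1/2$, where $pqd/\log m\to\alpha$.

If $p\ge1/\log m$ and $\alpha>0$, the method with fixed penalty $\lambda\in[1,m]$ takes, with high probability, $m^{o(1)}(\lambda+m^{1-\alpha}/\lambda)$ iterations to compute flows and prices to accuracy $1/m$. For $\alpha>1$, $\lambda=1$ and polylogarithmic $d$, the count is polylogarithmic, even when almost every arc is linear. For $\alpha<1$, which includes linear programs, every fixed penalty chosen in advance needs at least $m^{(1-\alpha)/2-o(1)}$ iterations. The proofs rest on an exact formula for the law of the optimal solution in terms of a reweighted uniform spanning tree.

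## 1. Introduction

This paper concerns the network flow problem

$$
\text{minimize } h(x)=\sum_{j=1}^n h_j(x_j)\quad\text{subject to } Ax=b,\qquad
h_j(t)=\begin{cases}c_jt+\tfrac12q_jt^2,&|t|\le1\\+\infty,&|t|>1.\end{cases}\tag{1}
$$

Here $A$ is the $m\times n$ node-arc incidence matrix of a connected simple graph, and $\sum_ib_i=0$. Arc $j$ is *linear* if $q_j=0$ and *quadratic* if $q_j>0$. Let $D$ be the diagonal matrix of the degrees $d(i)$, and let $r(x)=b-Ax$. The *alternating step method* [6], without relaxation and with penalty $\lambda>0$, starts from $x^0=0$, $\pi^0=0$ and sets

$$
\begin{aligned}
x^{k+1}&=\arg\min_x\Big\{h(x)-\langle A^\top\pi^k,x\rangle+\lambda\big\|x-x^k-\tfrac12A^\top D^{-1}r(x^k)\big\|^2\Big\}\\
\pi^{k+1}&=\pi^k+\lambda D^{-1}r(x^{k+1}).
\end{aligned}\tag{2}
$$

Each arc updates its flow in closed form, and each node updates its price from the flows on its own arcs.

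Eckstein [6] derived (2) from the alternating direction method of multipliers. Pock and Chambolle [17] later identified it as a diagonally preconditioned primal-dual hybrid gradient method (PDHG), the type of iteration now used in large-scale linear programming solvers. Eckstein ended [6] by asking when such methods perform well, pointing to the unexplained contrast between linear and quadratic costs. His experiments [7] also showed that good performance survives when a minority of the arcs are made linear.

Linear convergence does not explain the contrast, since it occurs for both kinds of cost [3, 8]. For linear programs, bounds for PDHG and its restarted form are known in terms of Hoffman constants [2], nondegeneracy margins [15], and the size of totally unimodular data [13]. Cole et al. [5] give a different first-order method that is polynomial in the totally unimodular case. Closest in spirit to the present work, Xiong [20] proves a high-probability polynomial bound for restarted PDHG on linear programs with sub-Gaussian matrices and planted solutions. Where these bounds are explicit in the dimension, they are polynomial in it.

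For transport problems with fully quadratic costs, there are local rates for Douglas–Rachford splitting [14], and explicit rates for dual ascent in the continuous and semi-discrete settings [11]. I know of no earlier result that determines the growth exponent of a splitting method's iteration count on random networks, or that gives a polylogarithmic high-accuracy bound when most arcs are linear.

Section 2 describes a random model and states such a result. The deciding quantity is the total curvature at a typical node. When it exceeds $\log m$ by a constant factor greater than one, the method is fast, even if only a fraction $1/\log m$ of the arcs are quadratic. When it falls short by a constant factor, the method needs a power of $m$ iterations.

Section 3 proves a deterministic global rate on expanding networks. The rate depends on the cuts and cycles of the optimal solution, and not on its smallest nondegeneracy margin. Section 4 finds the law of the optimal solution. Section 5 uses this law to control cuts and cycles, and Section 6 proves the matching lower bounds. Section 7 discusses the scope of the results.

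## 2. A Random Network Model and Its Threshold

Throughout, $\|\cdot\|$ is the euclidean norm, $\|z\|_M^2=z^\top Mz$, and $C$ denotes absolute constants that may differ between occurrences. Column $j$ of $A$ is $A_j$, with entries $a_{ij}$. For a set of nodes $U$, $\partial U$ is the set of arcs with exactly one end in $U$.

A *Kuhn–Tucker pair* $(x^*,\pi^*)$ satisfies $Ax^*=b$ and $v^*:=A^\top\pi^*\in\partial h(x^*)$. Prices are normalized by $\sum_id(i)\pi_i=0$, a condition that (2) preserves. Put

$$y_j=A_j^\top\pi^*-c_j-q_jx_j^*,$$

so that $x_j^*=\operatorname{sign}y_j$ whenever $y_j\ne0$. Arc $j$ is *free* if $|x_j^*|<1$. The iteration count is

$$N(\varepsilon)=\min\{k:\ \|x^k-x^*\|+\|\pi^k-\pi^*\|\le\varepsilon\}.$$

In the following model, all parameters except $\alpha$ may depend on $m$, and $m\to\infty$.

**(R1)** Each pair of nodes is joined by an arc independently with probability $d/m$, where $\log^4m\le d\le m^{o(1)}$. Arcs point from the lower to the higher index.

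**(R2)** Each $c_j$ is uniform on $[-1,1]$. Each $q_j$ equals $q\in(0,\frac12]$ with probability $p\in[0,1]$, and is zero otherwise. These variables are independent, and
$$pqd/\log m\to\alpha\in[0,\infty].$$

**(R3)** The vector $b$ is independent of the other data and has a positive density $f$ on the hyperplane $\sum_ib_i=0$. This density satisfies
$$|\log f(b)-\log f(b')|\le\|b-b'\|_1/\sigma,\qquad \sigma/\log m\to\infty.$$
Moreover, $\|b\|_\infty\log m/d\to0$ in probability.

For example, (R3) holds if one takes any fixed vector with entries $o(d/\log m)$, adds independent Laplace variables of scale $\sigma$ with $\log m\ll\sigma\ll d/\log^2m$, and subtracts the mean.

"With high probability" means with probability tending to one. A bound with $o(1)$ in an exponent means that the bound holds with high probability when $o(1)$ is replaced by any fixed $\eta>0$.

**Theorem 1.** Assume (R1)–(R3), and let $\lambda=\lambda(m)>0$ and $\varepsilon=\varepsilon(m)\in(0,1/m]$ be deterministic. With high probability, (1) has a unique Kuhn–Tucker pair and the following hold.

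(a) If $\alpha>0$, $p\ge1/\log m$ and $1\le\lambda\le m$, then
$$N(\varepsilon)\le C\lambda d^3\log^{10}m\,\log(1/\varepsilon)+m^{1-\alpha+o(1)}/\lambda.$$
The last term is absent if $\alpha>1$.

(b) For all $p$, $\alpha$ and $\lambda$, one has $N(\varepsilon)\ge\lambda/10$. If $\alpha<1$, then also
$$N(\varepsilon)\ge m^{1-\alpha-o(1)}/\lambda.$$

Thus, under the hypotheses of (a) and for $\log(1/\varepsilon)=m^{o(1)}$,

$$N(\varepsilon)=m^{o(1)}\big(\lambda+m^{1-\alpha}/\lambda\big).$$

For $0<\alpha<1$, the penalty $\lambda=m^{(1-\alpha)/2}$ is therefore optimal up to a factor $m^{o(1)}$ in the iteration count.

## 3. A Global Rate from Cuts and Cycles

This section is deterministic. Let $Q=2I-A^\top D^{-1}A$. Since $\|A^\top\phi\|^2\le2\|\phi\|_D^2$ for all $\phi$, we have $0\preceq Q\preceq2I$. The optimality condition in (2) is

$$v^{k+1}:=A^\top\pi^k+2\lambda(x^k-x^{k+1})+\lambda A^\top D^{-1}r(x^k)\in\partial h(x^{k+1}),\tag{3}$$

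and the price update gives

$$s^{k+1}:=v^{k+1}-A^\top\pi^{k+1}=\lambda Q(x^k-x^{k+1}).\tag{4}$$

The next identity is the usual proximal point calculation (compare [12]), written so that the data may vary.

**Lemma 1.** Consider two runs of the recursion (2), from any starting points, with the same graph, curvatures and penalty, and with data $(b,c)$ and $(\tilde b,\tilde c)$. Put $X^k=x^k-\tilde x^k$, $P^k=\pi^k-\tilde\pi^k$, $R^k=b-\tilde b-AX^k$, and

$$V_k=\lambda\|X^k\|_Q^2+\lambda^{-1}\|P^k\|_D^2.$$

Then

$$
\begin{aligned}
V_k-V_{k+1}={}&2\langle X^{k+1},v^{k+1}-\tilde v^{k+1}\rangle-2\langle P^{k+1},b-\tilde b\rangle\\
&+\lambda\|X^{k+1}-X^k\|_Q^2+\lambda\|R^{k+1}\|_{D^{-1}}^2.
\end{aligned}\tag{5}
$$

**Proof.** Expand $V_k$ about $(X^{k+1},P^{k+1})$. The quadratic terms form the second line of (5). By (4) and (2), the linear terms are $2\langle X^{k+1},s^{k+1}-\tilde s^{k+1}\rangle-2\langle P^{k+1},R^{k+1}\rangle$, which is the first line. ■

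For the rest of the section, the second run is constant at $(x^*,\pi^*)$. Write

$$u=v^{k+1}-v^*,\quad B=\langle X^{k+1},u\rangle\ge0,\quad s=s^{k+1},\quad r=r(x^{k+1}).$$

Then (5) gives

$$V_k-V_{k+1}\ge2B+\frac{\|s\|^2}{2\lambda}+\lambda\|r\|_{D^{-1}}^2.\tag{6}$$

Since $2\|X^{k+1}\|^2=\|X^{k+1}\|_Q^2+\|r\|_{D^{-1}}^2$ and $u=A^\top P^{k+1}+s$, it follows that

$$2\lambda\|X^{k+1}\|^2\le V_k,\qquad\|u\|^2\le4\lambda V_k.\tag{7}$$

Assume now that $m\ge3$ and that, for some $d>0$,

$$
\begin{gathered}
d/2\le d(i)\le2d,\qquad|\partial U|\ge d|U|/3\ \text{ whenever }|U|\le m/2,\\
|b_i|\le d(i)/60,\qquad|c_j|\le1,\qquad0\le q_j\le1,\qquad\|\pi^*\|_\infty\le1/4.
\end{gathered}\tag{8}
$$

Say that $g\in\mathbb R^m$ has *median zero* if at most $m/2$ of its entries are positive and at most $m/2$ are negative. Integrating the bound on $|\partial U|$ over the level sets of such a vector gives

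$$\sum_j|A_j^\top g|\ge\frac16\sum_id(i)|g_i|.\tag{9}$$

Monotonicity of $V_k$ would still allow the error to concentrate at a few nodes. The next lemma limits this.

**Lemma 2.** Under (8), if $\lambda\ge1$, then $\|\pi^k\|_\infty\le500\lambda\log(10m)$ for all $k$.

**Proof.** Always $|r_i(x^k)|\le2d(i)$. Hence a price changes by at most $2\lambda$ per step, and (3) gives $|v_j^{k+1}-A_j^\top\pi^k|\le8\lambda$. Consequently $x_j^{k+1}=\operatorname{sign}(A_j^\top\pi^k)$ whenever $|A_j^\top\pi^k|>10\lambda$.

Let $\theta=1/(500\lambda)$, $g_i=\exp(\theta\pi_i^k)$ and $\Psi_k=\sum_id(i)g_i$. An arc with ends $i,i'$ and $|A_j^\top\pi^k|\le10\lambda$ has $|A_j^\top g|\le10\theta\lambda(g_i+g_{i'})$. Therefore

$$\langle g,Ax^{k+1}\rangle\ge\sum_j|A_j^\top g|-20\theta\lambda\Psi_k.$$

We have $\|P^k\|_D^2\le\lambda V_0\le3\lambda^2dm$, so a median of $\pi^k$ is at most $4\lambda$, and the corresponding median of $g$ is at most $3/2$. Subtracting this median and applying (9) gives $\sum_j|A_j^\top g|\ge\Psi_k/6-dm/2$.

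Now use $\langle g,b\rangle\le\Psi_k/60$, together with $e^t\le1+t+t^2$ for $|t|\le1$:

$$\Psi_{k+1}-\Psi_k\le\theta\lambda\langle g,b-Ax^{k+1}\rangle+4\theta^2\lambda^2\Psi_k\le\theta\lambda\Big(\frac{dm}2-\frac{\Psi_k}{10}\Big).$$

Since $\Psi_0\le2dm$, induction gives $\Psi_k\le5dm$, and so $g_i\le10m$. The same argument applies to $-\pi^k$. ■

Consider the following two properties of the optimal solution, with $\kappa,S\ge1$ and $\delta,\gamma\in(0,1]$.

**Cut condition.** If $|U|\le m/2$, then at least $|U|/\kappa$ arcs of $\partial U$ belong to $H=\{j:|x_j^*|\le1-\delta\}$.

**Cycle condition.** The arcs of $Z=\{j:q_j+|y_j|/2<\gamma\}$ form a forest whose trees have at most $S$ nodes each.

**Theorem 2.** Assume (8) and the cut and cycle conditions. For $1\le\lambda\le m$ and $0<\varepsilon\le1/m$,

$$N(\varepsilon)\le C\big(K_0\log(1/\varepsilon)+K_1\log(m/\delta)\big),$$

where

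$$K_0=\frac{\lambda S^2d}\gamma+\kappa^2d^2+\log^2m,\qquad K_1=\frac{\kappa^2d^2}{\lambda\delta}.$$

**Proof.** Fix $k$ and omit the superscript $k+1$. The terms $B_j=X_ju_j$ of $B$ satisfy

$$B_j\ge(q_j+|y_j|/2)X_j^2,\qquad B_j\ge\min\{1-|x_j^*|,|u_j|\}\,|u_j|.\tag{10}$$

To see this, write $v_j=c_j+q_jx_j+y_j'$, with $y_j'$ normal to $[-1,1]$ at $x_j$. Then $B_j=q_jX_j^2+y_j'X_j+|y_j||X_j|$. The middle term is nonnegative and $|X_j|\le2$, which gives the first inequality. For the second, we may suppose that arc $j$ is free. Either $y_j'=0$, and then $|u_j|=q_j|X_j|\le|X_j|$, or $|x_j|=1$, and then $|X_j|\ge1-|x_j^*|$.

We first bound the flow error. Let $\bar Z$ be the complement of $Z$. By (10), $\|X_{\bar Z}\|^2\le B/\gamma$. The flow on an arc of a forest is the sum of the divergences on one side of it, so $\|X_Z\|\le S\|A_ZX_Z\|$. Since $A_ZX_Z=-r-A_{\bar Z}X_{\bar Z}$,

$$\|X\|^2\le CS^2d\big(\|r\|_{D^{-1}}^2+B/\gamma\big).\tag{11}$$

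Next consider the prices. Subtract a constant from $P$ to obtain a vector $\phi$ with median zero. Then $A^\top\phi=u-s$, and the normalization of prices gives $\|P\|_D\le\|\phi\|_D$. Write $\phi=\bar\phi+\psi$, where $\bar\phi$ is the projection of $\phi$ onto $[-1,1]^m$.

Integrating the cut condition over the level sets of the vector $(\bar\phi_i|\bar\phi_i|)_i$ gives

$$\frac{\|\bar\phi\|_D^2}{2d\kappa}\le\sum_{j\in H}|A_j^\top\bar\phi|\,(|\bar\phi_i|+|\bar\phi_{i'}|)\le\sqrt2\,\|\bar\phi\|_D\Big(\sum_{j\in H}(A_j^\top\bar\phi)^2\Big)^{1/2},$$

where $i,i'$ denote the ends of arc $j$. Now $|A_j^\top\bar\phi|\le\min\{2,|u_j|\}+|s_j|$, and (10) gives $\min\{2,|u_j|\}^2\le2B_j/\delta$ on $H$. Hence

$$\|\bar\phi\|_D^2\le C\kappa^2d^2\big(B/\delta+\|s\|^2\big).\tag{12}$$

If $\|u\|_\infty\le\delta$, then $u_j^2\le B_j$ on $H$, and $B/\delta$ may be replaced by $B$.

To bound $\psi$, put $g_i=\psi_i|\psi_i|$. If $|A_j^\top\phi|>3+|s_j|$, then $|v_j|>2$ and $x_j=\operatorname{sign}(A_j^\top\phi)$, so $x_jA_j^\top g=|A_j^\top g|$. On the other arcs, $|A_j^\top g|\le(3+|s_j|)(|\psi_i|+|\psi_{i'}|)$. By (9),

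$$\frac16\|\psi\|_D^2\le\langle g,b-r\rangle+2\sum_j(3+|s_j|)(|\psi_i|+|\psi_{i'}|).$$

Here $\langle g,b\rangle\le\|\psi\|_D^2/60$. Lemma 2 gives $|\langle g,r\rangle|\le C\lambda\log m\,\|\psi\|_D\|r\|_{D^{-1}}$. Also $\sum_id(i)|\psi_i|\le\|\psi\|_D\|\bar\phi\|_D$, because $|\bar\phi_i|=1$ wherever $\psi_i\ne0$. It follows that

$$\|\psi\|_D\le C\big(\lambda\log m\,\|r\|_{D^{-1}}+\|\bar\phi\|_D+\|s\|\big).\tag{13}$$

Combining (11)–(13) with (6) yields

$$V_{k+1}\le C(K_0+K_1)(V_k-V_{k+1}).\tag{14}$$

By (7), $K_1$ may be dropped once $V_k\le\delta^2/(4\lambda)$, and $N(\varepsilon)\le k+1$ once $V_k\le\varepsilon^2/(4\lambda)$. Since $V_0\le m^C$, the larger of these two levels is reached within $C(K_0+K_1)\log(m/\max\{\delta,\varepsilon\})$ steps. At most $CK_0\log(1/\varepsilon)$ further steps are needed. ■

## 4. The Law of the Optimal Solution

The sets $H$ and $Z$ depend on all the data, so they cannot be treated as independent samples of arcs. We now compute the law of the solution by using the solution itself as a coordinate system for the data.

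Fix a connected graph. A *configuration* consists of a spanning tree $T$, curvatures $(q_j)$, costs $c\in[-1,1]^n$, and tree flows $x_T\in(-1,1)^T$. It determines prices through

$$A_j^\top\pi=c_j+q_jx_j,\qquad j\in T.$$

For $j\notin T$, let $x_j$ minimize $h_j(t)-tA_j^\top\pi$. This minimizer is unique for almost every configuration. By construction, $(x,\pi)$ is a Kuhn–Tucker pair for the supplies $b=Ax$. We take $f$ to be a density in the coordinates $b_1,\dots,b_{m-1}$.

**Theorem 3.** Fix a connected graph, draw $(c_j,q_j)$ as in (R2), and draw $b$ independently from any density $f$. Almost surely, (1) is infeasible or has exactly one Kuhn–Tucker pair. On the feasible event, one can choose a random spanning tree $T$ of free arcs so that $(T,(q_j),c,x_T^*)$ has density

$$2^{-n}f(Ax).\tag{15}$$

The reference measure is the product of counting measure on trees, the law of $(q_j)$, and Lebesgue measure in $(c,x_T)$.

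**Proof.** Fix $(q_j)$. In this proof, normalize prices by $\pi_m=0$ and delete the last row of $A$. For $z\in\mathbb R^n$, let $x$ be the projection of $z$ onto $[-1,1]^n$, and set

$$b=Ax,\qquad c_j=A_j^\top\pi-q_jx_j-(z_j-x_j).$$

This defines a piecewise affine map $(\pi,z)\mapsto(b,c)$ between spaces of equal dimension. The preimage of $(b,c)$ is an affine copy of its set of Kuhn–Tucker pairs. It is therefore convex, and it is nonempty exactly when (1) is feasible. The images of the singular pieces and of the boundaries of pieces form a null set. Outside that set each preimage is finite, and so has at most one point.

On a piece with free set $F=\{j:|z_j|<1\}$, the absolute value of the Jacobian is

$$J=\left|\det\begin{pmatrix}0&A_F\\A_F^\top&-\operatorname{diag}(q_F)\end{pmatrix}\right|=\sum_{T\subseteq F}\ \prod_{j\in F\setminus T}q_j,$$

where $T$ ranges over spanning trees. For positive curvatures this follows from a Schur complement and the matrix-tree theorem, and in general by continuity.

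Thus $(\pi,z)$ has density $2^{-n}f(Ax)J$ on the set where $c\in[-1,1]^n$. Choose $T\subseteq F$ with probability $J^{-1}\prod_{j\in F\setminus T}q_j$.

For $j\notin T$ and fixed $\pi$, the map $z_j\mapsto c_j$ is monotone and onto. Its slope has magnitude $q_j$ on $(-1,1)$ and $1$ elsewhere. Replacing these $z_j$ by $c_j$ therefore absorbs the product of curvatures, and gives the density (15) in the coordinates $(T,\pi,x_T,(c_j)_{j\notin T})$. Finally, replacing $\pi$ by $c_T$ has Jacobian $|\det A_T|=1$. ■

When all arcs are linear, Theorem 3 expresses the classical tiling of the zonotope $A[-1,1]^n$ by parallelepipeds indexed by spanning trees [18]. The change of variables is of the Kac–Rice type.

Call $\pi$ *flat* if $\|A^\top\pi\|_\infty\le1/4$. For flat $\pi$, the restriction $|c_j|\le1$ holds automatically on tree arcs. Define the *state* of arc $j$, and a reference law $\nu_j$ for it, as follows.

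- For $j\in T$, the state is $(q_j,x_j)$. Under $\nu_j$, the curvature has its original law and $x_j$ is independent and uniform on $(-1,1)$.
- For $j\notin T$, the state is $(q_j,c_j)$, and $\nu_j$ is its original law.

Put $\beta=4/\sigma$, and let $\mu$ be the second smallest eigenvalue of $AA^\top$.

**Lemma 3.** Assume the Lipschitz bound in (R3), and condition on the graph and on a flat $\pi^*$.

(i) Given $T$ and the states of any other arcs, the state of arc $j$ has density between $e^{-\beta}$ and $e^\beta$ with respect to $\nu_j$. Given $T$, the curvatures of the tree arcs have their original law and are independent of all remaining components of the states.

(ii) For spanning trees $T_1$ and $T_2$, $\Pr(T=T_2)\le e^{2\beta|T_2\setminus T_1|}\Pr(T=T_1)$.

(iii) For every set of arcs $F$,
$$\Pr(F\subseteq T)\le(e^{2\beta}/\mu)^{|F|}\det(A_F^\top A_F).$$

**Proof.** By the proof of Theorem 3, a tree $T$ has conditional probability proportional to

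$$W(T)=\int f(Ax)\prod_jd\nu_j,$$

and the states then have density $f(Ax)/W(T)$. Changing one flow changes $Ax$ by at most $4$ in the $1$-norm, and so changes $f(Ax)$ by a factor of at most $e^\beta$. Changing the curvature of a tree arc does not change $x$. This proves (i).

The product laws belonging to $T_1$ and $T_2$ differ on only $2|T_2\setminus T_1|$ arcs. This proves (ii).

For (iii), we may assume that $F$ is a forest. We use two facts about a uniform spanning tree $T_0$; see [16, Chapter 4]. The transfer current theorem [4] states that

$$\Pr(F\subseteq T_0)=\det\big(A_F^\top(AA^\top)^+A_F\big),$$

which is at most $\mu^{-|F|}\det(A_F^\top A_F)$. The theorem of Feder and Mihail [9] implies that conditioning on $F\subseteq T_0$ does not increase the probability of any increasing event determined by the other arcs.

By Strassen's theorem, the conditioned tree $T_F$ can then be coupled with $T_0$ so that $T_F\setminus F\subseteq T_0$. Part (ii) gives $W(T_F)\le e^{2\beta|F|}W(T_0)$. Hence

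$$\Pr(F\subseteq T)=\Pr(F\subseteq T_0)\,\frac{\mathbb E\,W(T_F)}{\mathbb E\,W(T_0)}\le e^{2\beta|F|}\Pr(F\subseteq T_0).\qquad■$$

Now assume (R1)–(R3). The matrix $AA^\top$ is a sum of independent positive semidefinite matrices of norm at most $2$, with mean $dI$ on the vectors orthogonal to the constants. The matrix Chernoff bound [19] gives $\Pr(\mu\le(1-t)d)\le me^{-t^2d/4}$. Together with the scalar Chernoff bound, this shows that with high probability

$$|d(i)-d|\le Cd\log^{-3/2}m\quad\text{for all }i,\qquad\mu\ge d-Cd\log^{-3/2}m.\tag{16}$$

Call such a graph *typical*. We will also use the elementary inequality

$$|\partial U|\ge\mu|U|(1-|U|/m).\tag{17}$$

**Lemma 4.** With high probability, (1) is feasible and $\max_i\pi_i^*-\min_i\pi_i^*\le1/4$. In particular, with high probability $\pi^*$ is flat and (8) holds.

**Proof.** By (16), (17) and (R3), $|\sum_{i\in U}b_i|\le|\partial U|$ for all $U$. Feasibility follows from the max-flow min-cut theorem.

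Let $\tau=1/(20\log m)$. If arc $j$ joins $i$ and $i'$, let $\xi_{ii'}(t)$ minimize $(a_{ij}c_j-t)\xi+\frac12q_j\xi^2$ over $[-1,1]$. This is the flow from $i$ to $i'$ under a price drop $t$. It is monotone in $t$, and almost surely unique for $t\in\{0,\tau\}$. Integration over $c_j$ shows that its mean is $t$ when $|t|\le1/2$. Set $\xi_{ii'}=0$ for nonadjacent pairs.

By Bernstein's inequality and (R3), with high probability

$$\Big|b_i-\sum_{i'}\xi_{ii'}(0)\Big|<\tau d/8\quad\text{for all }i.\tag{18}$$

Suppose that $U\subseteq U'$, $1\le|U|\le m/2$ and $|U'|\le\frac32|U|$. The sum on the left of

$$\sum_{i\in U,\ i'\notin U'}\big(\xi_{ii'}(\tau)-\xi_{ii'}(0)\big)\ge\tau d|U|/8\tag{19}$$

has independent terms in $[0,2]$ and mean at least $\tau d|U|/4$. So (19) fails with probability at most $e^{-\tau d|U|/64}$. There are at most $m^{2\ell}$ such pairs with $|U|=\ell$, and $\tau d\ge\frac1{20}\log^3m$. Hence (19) holds for all of them with high probability.

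Let $U_t=\{i:\pi_i^*\ge t\}$, and suppose that $1\le|U_t|\le m/2$. Every arc leaving $U_t$ carries outward flow at least $\xi_{ii'}(0)$, and at least $\xi_{ii'}(\tau)$ if $i'\notin U_{t-\tau}$. Sum flow conservation over $U_t$, using $\xi_{ii'}(0)=-\xi_{i'i}(0)$ and (18). The result is that (19) fails for the pair $(U_t,U_{t-\tau})$. Therefore $|U_{t-\tau}|>\frac32|U_t|$.

It follows that more than half of the prices lie within $\tau\log m/\log\frac32\le1/8$ of the maximum. By symmetry, the same holds for the minimum, and the two sets of nodes intersect. ■

## 5. Cuts and Cycles in the Random Model

The tree $T$ crosses every cut, and the quadratic arcs supply further free arcs at a rate of about $pqd$ per node. Together these give the cut condition.

**Lemma 5.** If $\alpha>1$, the cut condition holds with high probability for constants $\kappa$ and $\delta$ depending only on $\alpha$. If $0<\eta<\alpha\le1$, it holds with high probability for $\kappa=\lceil96/\alpha\rceil$ and $\delta=m^{\alpha-1-\eta}$.

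**Proof.** If $\alpha>1$, choose constants $\delta\in(0,1)$ and $a$ with $1<a<\alpha(1-\delta)$, and let $\kappa=48$. Otherwise let $a=\alpha-\eta/2$. Put $\rho=e^{-\beta}pq(1-\delta)$. In both cases $\kappa\ge48/a$, $\rho d\ge a\log m$ for large $m$, and $\delta m^{1-a}$ is at most a fixed negative power of $m$.

Condition on a typical graph, a flat $\pi^*$, and $T$. Under $\nu_j$, an arc lies in $H$ with probability $1-\delta$ if it is a tree arc, and $pq(1-\delta)$ otherwise. By Lemma 3(i), whatever the other states are, every arc lies in $H$ with probability at least $\rho$. Likewise, a tree arc lies outside $H$ with probability at most $e^\beta\delta$.

There are at most $m(2ed)^\ell$ connected sets $U$ of $\ell$ nodes. If $\kappa\le\ell\le m/2$, then $|H\cap\partial U|$ dominates a binomial variable with mean at least $\frac13a\ell\log m$. So it is less than $\ell$ with probability at most $m^{-a\ell/24}$. Since $d=m^{o(1)}$,

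$$\sum_{\ell\ge\kappa}m(2ed)^\ell m^{-a\ell/24}=o(1).$$

If $1\le\ell<\kappa$, then $\partial U$ contains a tree arc and, by (17), at least $(1-o(1))d$ other arcs. Thus

$$\Pr(H\cap\partial U=\emptyset)\le e^\beta\delta(1-\rho)^{(1-o(1))d}\le\delta m^{-a+o(1)}.$$

There are at most $m^{1+o(1)}$ such sets, so these probabilities also sum to $o(1)$.

This proves the condition for connected sets. A general set is handled by adding over its components, whose boundaries are disjoint. ■

For cycles, the point is that the free linear arcs are obtained by deleting each arc of $T$ with probability $p$. Even a small deletion rate breaks $T$ into small pieces.

**Lemma 6.** If $p\ge1/\log m$, then with high probability the set

$$Z'=\{j:\ q_j=0,\ |y_j|\le d^{-2}\}$$

is a forest whose trees have at most $C\log^5m$ nodes.

**Proof.** Condition on a typical graph and a flat $\pi^*$. Put $\theta=1-p/2$. By (R3) and (16), $(1-p)e^{2\beta}/\mu\le\theta/d$ for large $m$.

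Given $T$, Lemma 3(i) shows that a set $F$ lies in $Z'$ with probability at most $(1-p)^{|F\cap T|}(2d^{-2})^{|F\setminus T|}$. Sum over the possible values $F'$ of $F\cap T$ and apply Lemma 3(iii):

$$
\begin{aligned}
\Pr(F\subseteq Z')&\le\sum_{F'\subseteq F}\det\Big(\frac\theta dA_{F'}^\top A_{F'}\Big)(2d^{-2})^{|F\setminus F'|}\\
&=\det\Big(\frac\theta dA_F^\top A_F+\frac2{d^2}I\Big)=:w(F).
\end{aligned}\tag{20}
$$

For a path $F$ of $k$ arcs, $A_F^\top A_F$ is tridiagonal, with diagonal entries $2$ and adjacent entries $\pm1$. Let $\zeta=1+p/8$. Then $2+2/(\theta d)\le\zeta+\zeta^{-1}$ for large $m$, and the recurrence for tridiagonal determinants gives

$$w(F)\le\Big(\frac\theta d\Big)^k\sum_{l=0}^k\zeta^{k-2l}\le(k+1)\Big(\frac{\theta\zeta}d\Big)^k.\tag{21}$$

By (16), both $\theta\zeta$ and $\theta\zeta\max_id(i)/d$ are at most $1-p/4$. Hence the sum of $w$ over all paths from a given node, including the empty path, is at most

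$$\chi=\sum_{k\ge0}(k+1)(1-p/4)^k=16/p^2.$$

We now use the tree-graph argument of Aizenman and Newman [1]. Let $n_i$ be the number of nodes in the component of $Z'$ containing $i$. If $i_1,\dots,i_\ell$ lie in that component, then $Z'$ contains a tree joining them to $i$. This tree splits into $2\ell-1$ arc-disjoint paths, some possibly empty. The paths are arranged according to one of at most $(2\ell)^\ell$ rooted binary trees with labelled leaves.

Fischer's determinant inequality gives $w(F\cup F')\le w(F)w(F')$ for disjoint sets. Summing over the paths, from the leaves toward the root, we obtain

$$\mathbb E\,n_i^\ell\le(2\ell)^\ell\chi^{2\ell-1}.$$

Take $\ell=\lceil2\log m\rceil$. Markov's inequality gives $\Pr(n_i\ge2e\ell\chi^2)\le m^{-2}$, which proves the size bound.

Finally, let $F$ be a cycle of length $k$. The term $F'=F$ in (20) vanishes, so (21) gives

$$w(F)\le2d^{-2}\sum_{j\in F}w(F\setminus\{j\})\le2d^{-2}k^2(\theta\zeta/d)^{k-1}.$$

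The expected number of $k$-cycles in the random graph is at most $d^k/(2k)$. Therefore the probability that the graph is typical, $\pi^*$ is flat, and $Z'$ contains a cycle is at most

$$\frac1d\sum_kk(\theta\zeta)^{k-1}\le\frac{16}{p^2d}=o(1).\qquad■$$

**Proof of Theorem 1(a).** Existence and uniqueness, for every $\alpha$ and $p$, follow from Theorem 3 and Lemma 4. Lemma 4 also gives (8).

Take $\gamma=d^{-2}/2$. Since $\alpha>0$, we have $q\ge pq>\gamma$ for large $m$, and so $Z\subseteq Z'$. By Lemmas 5 and 6, Theorem 2 applies with $K_0\le C\lambda d^3\log^{10}m$.

If $\alpha>1$, then $K_1\log(m/\delta)=O(d^2\log m)$, which is absorbed by the first term. If $\alpha\le1$, this quantity is at most $m^{1-\alpha+\eta+o(1)}/\lambda$, and $\eta$ is arbitrarily small. ■

## 6. Lower Bounds: Fragile Nodes

When $\alpha<1$, many nodes meet only one free arc. If that arc is nearly saturated, a tiny change of supplies makes the optimal price jump, and a stable algorithm cannot follow the jump. Comparing the stability of an algorithm with that of the solution is a familiar source of average-case lower bounds; see [10]. Here Theorem 3 allows the jumps to be counted.

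**Theorem 4.** Assume (R1)–(R3), with $\alpha<1$, and fix $\eta\in(0,1-\alpha)$. Let $\hat\pi$ be any measurable function of the data. Suppose that, for each fixed graph, costs and curvatures, it is Lipschitz in $b$ with constant at most $m^{1-\alpha-\eta}$. Then with high probability

$$\|\hat\pi-\pi^*\|>1/(4d).$$

**Proof.** Let $\delta=m^{\alpha-1+\eta/2}$, so that $\delta<1/d$ for large $m$. Call node $i$ *fragile* in a configuration if the following hold.

- It is a leaf of $T$, and its tree arc $e$ has $a_{ie}x_e=1-t$ with $0<t<\delta$.
- Another arc $e'$ at $i$ has $-2/d<a_{ie'}y_{e'}<-1/d$.
- All remaining arcs at $i$ have $|y_j|>3/d$.

We first show that fragile nodes are numerous. Condition on a typical graph and a flat $\pi^*$. Encode a spanning tree by the map sending each node other than $m$ to its parent toward $m$. Any node other than $m$ that is missed by this map is a leaf.

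If instead each such node chooses a neighbor uniformly and independently, the expected number of missed nodes is at least $(1/e-o(1))m$. By the bounded differences inequality, fewer than $m/4+1$ nodes are missed with probability at most $\exp(-m/50)$.

There are $\prod_{i<m}d(i)$ maps, and at least $\mu^{m-1}/m$ spanning trees by the matrix-tree theorem. So Lemma 3(ii) and (16) show that $T$ has fewer than $m/4$ leaves with probability at most

$$\exp(2\beta m)\cdot m\big(\max_id(i)/\mu\big)^{m-1}\cdot\exp(-m/50)=o(1).$$

Condition also on a tree with at least $m/4$ leaves, and select $m^{1-o(1)}$ pairwise nonadjacent leaves. For each, designate a nontree arc $e'$ in advance. A nontree arc has $\nu_j(|y_j|\le3/d)\le pq+3/d$. By Lemma 3(i), a selected leaf is fragile, given the states at the other selected leaves, with probability at least

$$\frac{e^{-\beta}\delta}2\cdot\frac{e^{-\beta}}{2d}\cdot\big(1-e^\beta(pq+3/d)\big)^{d(i)}\ge\delta m^{-\alpha-o(1)}.$$

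The number $L$ of fragile nodes thus dominates a binomial variable with mean $m^{\eta/2-o(1)}$. Hence $L\ge m^{\eta/4}$ with high probability.

Next fix any connected graph, and define a pivot $\Phi_i$ on the configurations in which $i$ is fragile. Keep all costs and curvatures. Replace $e$ by $e'$ in the tree, set $a_{ie'}x_{e'}=-1+t$, and keep the other tree flows. Up to normalization, the only change in prices is that $\pi_i$ rises by

$$\Delta=|y_{e'}|+q_{e'}t\in(1/d,3/d).$$

After the pivot, $a_{ie}x_e=1$ and $a_{ie}y_e=\Delta-q_et\in(0,3/d)$. No flow other than those on $e$ and $e'$ changes. The supplies therefore move by at most $4\delta$ in the $1$-norm, and at most $3\delta$ in the euclidean norm.

The pivot is injective, because afterward $e'$ is the only tree arc at $i$, and $e$ is the only arc at $i$ with $0<a_{ij}y_j<3/d$. For fixed $(T,e,e')$, it replaces the coordinate $x_e$ by $x_{e'}$ isometrically. It thus preserves the reference measure of Theorem 3, and multiplies the density (15) by at least $\exp(-4\delta/\sigma)\ge1/2$.

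Call a configuration *solved* if $\|\hat\pi-\pi\|\le1/(4d)$, with $\hat\pi$ evaluated at its data. Let $\Omega_i$ be the set of solved configurations in which $i$ is fragile. We claim that the sets $\Phi_i(\Omega_i)$ are disjoint.

Suppose that $\Phi_i(\omega)=\Phi_l(\tilde\omega)$ with $i\ne l$. Then $\omega$ and $\tilde\omega$ have the same costs and curvatures, and their supplies differ by at most $6\delta$. Their values of $\pi_l-\pi_i$ differ by the sum of the two price increases, which exceeds $2/d$. But if both are solved, these values differ by at most

$$\sqrt2\Big(\frac1{2d}+6\delta m^{1-\alpha-\eta}\Big)<\frac2d$$

for large $m$. This proves the claim. It follows that

$$\mathbb E[L\cdot\mathbf 1_{\rm solved}]=\sum_i\Pr(\Omega_i)\le2\sum_i\Pr\big(\Phi_i(\Omega_i)\big)\le2.$$

Hence $\Pr(\text{solved})\le2m^{-\eta/4}+o(1)$. ■

It remains to check that the iterates of (2) are stable.

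**Lemma 7.** Suppose that both runs in Lemma 1 start from the origin. If $c=\tilde c$, then $\|P^k\|\le2k\lambda\|b-\tilde b\|$. If $b=\tilde b$, then $\|X^k\|\le k\|c-\tilde c\|/\lambda$.

**Proof.** Monotonicity of subgradients gives $\langle X^{k+1},v^{k+1}-\tilde v^{k+1}\rangle\ge\langle X^{k+1},c-\tilde c\rangle$.

If $c=\tilde c$, then (5) yields $V_{k+1}\le V_k+2\sqrt{\lambda V_{k+1}}\,\|b-\tilde b\|$. Thus $\sqrt{V_k}\le2k\sqrt\lambda\,\|b-\tilde b\|$, and the first claim follows from $\|P^k\|^2\le\lambda V_k$.

If $b=\tilde b$, let $Y_k=V_k+\lambda\|AX^k\|_{D^{-1}}^2\ge2\lambda\|X^k\|^2$. Now (5) gives $Y_{k+1}\le Y_k+2\sqrt{Y_{k+1}/(2\lambda)}\,\|c-\tilde c\|$. The second claim follows in the same way. ■

**Proof of Theorem 1(b).** Work on the event of Lemma 4. By (6), (7) and the definition of $N=N(\varepsilon)$, every $K\ge N$ satisfies

$$\|x^K-x^*\|^2\le(1+d/\lambda^2)\varepsilon^2,\qquad\|\pi^K-\pi^*\|^2\le4(1+\lambda^2/d)\varepsilon^2.\tag{22}$$

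First take $K=\lfloor\lambda/10\rfloor$, and compare with the run that has $\tilde c=0$. Its iterate $\tilde x^K\in[-1,1]^n$ does not depend on $c$, so $\langle c,\tilde x^K\rangle=o(n)$ with high probability. Lemma 7 then gives $\langle c,x^K\rangle\ge-n/10-o(n)$.

On the other hand, flatness implies $c_jx_j^*\le0$ when $|c_j|>1/4$, and $c_jx_j^*=-|c_j|$ when $|c_j|>3/4$. By the law of large numbers,

$$\langle c,x^*\rangle\le\sum_{|c_j|\le1/4}|c_j|-\sum_{|c_j|>3/4}|c_j|=-\frac{3n}{16}+o(n).$$

Thus $\|x^K-x^*\|\ge\sqrt n/20$. This gives $N>K$, directly if $K=0$ and by (22) otherwise. So $N\ge\lambda/10$.

Now let $\alpha<1$. If $\lambda>\sqrt m$, the second bound follows from the first. Otherwise fix $\eta\in(0,1-\alpha)$ and take $K=\lfloor m^{1-\alpha-\eta}/(2\lambda)\rfloor$. By Lemma 7, Theorem 4 applies to $\hat\pi=\pi^K$, so $\|\pi^K-\pi^*\|>1/(4d)$ with high probability. If $N\le K$, however, (22) would give $\|\pi^K-\pi^*\|^2\le8/m$. Therefore $N>K$. ■

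Under the hypotheses of Theorem 1(a), the lower bounds also apply to the flows alone at a smaller tolerance. Suppose that $x^k$ and $x^{k+1}$ are both within $m^{-6}$ of $x^*$. Then (5) and (7) give $V_k-V_{k+1}\le m^{-9/2+o(1)}$, and (14) gives $V_{k+1}\le m^{-7/2+o(1)}$. Hence $\|\pi^{k+1}-\pi^*\|\le m^{-5/4+o(1)}$, and $N(1/m)\le k+1$.

## 7. Conclusion

In the model (R1)–(R3), curvature helps the alternating step method in two separate ways. A small fraction of quadratic arcs breaks the optimal tree into small linear pieces, which controls the flows. Enough total curvature puts arcs with spare capacity across every cut, which controls the prices. The second effect sets the threshold at $\alpha=1$. The first gives a theoretical counterpart to the tolerance of linear arcs reported in [7], and shows that in this model they need not be a minority.

Theorem 3 holds on every connected graph, and Theorem 2 applies to any instance that meets its hypotheses. Theorem 1 is asymptotic, and its powers of $d$ and $\log m$ have not been optimized. It does not cover bounded degrees or integer data, so it does not apply directly to Eckstein's test problems.

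For $\alpha=0$, only lower bounds have been proved. The exact exponent for purely linear costs remains open, as does the effect of adaptive penalties below the threshold.
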